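# SHARP THRESHOLDS FOR LOW-RANK CORRECTIONS OF GAUSS-SEIDEL VALUE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a rank-one correction makes standard value iteration fast for a fixed policy with an irreducible transition matrix. We ask whether Gauss-Seidel value iteration, corrected along an invariant subspace of dimension at most $m$ as proposed by Bertsekas, must then be fast as well. Let $\sigma$ be the numerical radius of the underlying Markov chain on the vectors of stationary mean zero; for normal chains this is the subdominant eigenvalue modulus. We show that over the chains with $\sigma\le s$, the best corrected Gauss-Seidel rate is bounded away from one, uniformly in the discount factor, the number of states, and their ordering, if and only if

$$s<\Big(1+\frac{\pi}{m+1}\tan\frac{\pi}{2(m+1)}\Big)^{-1}.$$

For rank one the threshold is $2/(\pi+2)$. We also determine the worst-case distance of the rate from one, up to a factor depending only on $m$. If $\sigma$ is replaced by the subdominant eigenvalue modulus of a general chain, no positive threshold exists for any rank. If it is replaced by the ergodicity coefficient, then rank one suffices under every bound less than one.

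## 1. INTRODUCTION

Consider the equation $x=h+Qx$ for the cost vector of a fixed policy in a Markovian decision problem. We assume that $Q$ is a nonnegative irreducible $n\times n$ matrix, $n\ge2$, with spectral radius $\alpha<1$. The standard, or Jacobi, form of value iteration is $x:=h+Qx$. The Gauss-Seidel form is $x:=F(x)$, where

$$F_j(x)=h_j+\sum_{k<j}Q_{jk}F_k(x)+\sum_{k\ge j}Q_{jk}x_k,\qquad j=1,\ldots,n. \tag{1}$$

Let $G$ be the matrix of the affine mapping $F$. We list its eigenvalues $\lambda_1,\lambda_2,\ldots$ by nonincreasing modulus and with algebraic multiplicity, and set $\lambda_j=0$ for $j>n$.

Both iterations slow down as $\alpha\to1$. Bertsekas [Ber95] proposed to accelerate them by a correction along the columns of a fixed real matrix $D$. For the mapping (1) his method is

$$y_t=x_t+D\gamma_t,\qquad x_{t+1}=F(y_t), \tag{2}$$

where $\gamma_t$ minimizes the Euclidean norm $\|F(y_t)-y_t\|_2$. Suppose that the range of $D$ is invariant under $G$. Then the matrix of the iteration (2) vanishes on this range and agrees with $G$ modulo it, so the corresponding eigenvalues of $G$ are replaced by zeros ([Ber95], Prop. 1 and Section 3). The best rate attainable in this way with at most $m$ columns is therefore $|\lambda_{m+1}|$.

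For the Jacobi iteration the corrected rate can be read from the Markov chain. Let $v>0$ satisfy $Qv=\alpha v$, let $V=\operatorname{diag}(v)$, and define the stochastic matrix

$$P=\alpha^{-1}V^{-1}QV, \tag{3}$$

with entries $p_{jk}$. In a problem with discount factor $\alpha$ we can take $v=e=(1,\ldots,1)'$, and $P$ is the transition matrix. Correction along $v$ gives the Jacobi iteration the rate $\alpha\mu(P)$, where $\mu(P)$ is the subdominant eigenvalue modulus of $P$. This is the acceleration associated with MacQueen's bounds [McQ66], [Mor71]. When the chain mixes well, the rate stays away from one however long the horizon is.

The number $|\lambda_2|$ has no such immediate meaning, and it depends on the ordering of the states. For the dense problems in Table 1 of [Ber95], Gauss-Seidel needs about half as many iterations as Jacobi before correction, but more iterations after correction. This raises the question of how much can be lost. *If one correction direction makes Jacobi fast, how many directions guarantee that Gauss-Seidel is fast?*

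The answer depends on how the speed of Jacobi is measured. Let $\xi$ be the stationary distribution of $P$. For complex vectors write $\langle g,f\rangle=\sum_j\xi_j\bar g_jf_j$ and $\|f\|^2=\langle f,f\rangle$. Our main measure is the numerical radius

$$\sigma(P)=\max\big\{|\langle f,Pf\rangle|\ :\ \|f\|=1,\ \langle e,f\rangle=0\big\}. \tag{4}$$

It does not depend on the ordering, and it lies between $\mu(P)$ and the second singular value of $P$ in this inner product. All three numbers coincide when $P$ is normal in this inner product. Define

$$s_m=\Big(1+\frac{\pi}{m+1}\tan\frac{\pi}{2(m+1)}\Big)^{-1}, \tag{5}$$

so that $s_1=2/(\pi+2)\approx0.389$, $s_2\approx0.623$, and $s_3\approx0.755$.

We show in Section 2 that the condition $\sigma(P)\le s$ keeps $|\lambda_{m+1}|$ away from one, uniformly in $\alpha$, $n$, and the ordering, exactly when $s<s_m$. For example, there is a chain on which corrected Jacobi has rate below $0.39$ for every discount factor, while the rank-one eigenvector correction leaves the Gauss-Seidel rate unchanged. Among normal chains this is impossible with $0.38$ in place of $0.39$. As $s\to1$, the rank needed in the worst case is asymptotic to $\pi/\sqrt{2(1-s)}$.

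Section 3 treats two other customary measures. The first is $\mu(P)$, which for general chains gives no uniform guarantee at any rank. The second is the ergodicity coefficient

$$\tau(P)=\frac12\max_{j,k}\sum_l|p_{jl}-p_{kl}|. \tag{6}$$

This is the contraction factor of $P$ in the span seminorm, and it satisfies $\mu(P)\le\tau(P)$ [Sen81]. Every bound on $\tau(P)$ that is less than one makes rank one sufficient. Section 4 converts the bound of Section 2 into an estimate valid at every iteration.

The comparison of the dominant eigenvalues of the two methods goes back to Stein and Rosenberg [StR48]. The work closest to ours concerns the limiting case $\alpha=1$, where it is known that $G$ can be cyclic although $P$ is aperiodic. Schneider [Sch84] expresses the index of cyclicity in terms of the circuits of the transition graph. Convergent orderings, ordering heuristics, and probabilistic interpretations of Gauss-Seidel are studied in [BaP86], [MiT88], [GrV90], and [Day98], and comparison theorems for splittings of singular matrices in [MaS00]. We know of no earlier bound on $|\lambda_{m+1}|$ for nonreversible chains, in terms of the mixing of $P$, that stays below one uniformly in the horizon, dimension, and ordering. The thresholds (5) also appear to be new as a statement about cyclicity alone.

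Recent analyses of deflated value iteration [LRR25], [Kol25], [Lee26] deflate the transition matrix itself, and so concern the Jacobi form. Comparisons of scan orders in Markov chain Monte Carlo, such as [KJQ26], concern sweeps over the coordinates of a single state, which is a different operation from (1).

Our results have some limitations. They apply to a fixed policy and to exact invariant subspaces. In particular, the negative results do not exclude a benefit from directions of some other kind. Also, while the thresholds are exact, we have not optimized the constants that multiply the distance to the threshold.

## 2. MAIN RESULT

For $m\ge1$, $\alpha\in(0,1)$, and $s\in[0,1)$, let $\Lambda_m(\alpha,s)$ be the supremum of $|\lambda_{m+1}|$ over all $n$ and all irreducible stochastic $P$ with $\sigma(P)\le s$. This supremum covers all orderings of the states.

**Proposition 1:** Let $m\ge1$.

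(a) There is a constant $c_m>0$ such that $\Lambda_m(\alpha,s)\le1-c_m(s_m-s)$ for all $\alpha$ and all $s<s_m$.

(b) For all $\alpha$ and $s$, we have $\alpha^2\min\{1,s/s_m\}^2\le\Lambda_m(\alpha,s)\le\alpha$.

(c) For each $s>s_m$ there is an irreducible, normal, doubly stochastic $P$ with $\mu(P)=\sigma(P)<s$, such that $|\lambda_{m+1}|=|\lambda_1|\ge\alpha^2$ for all $\alpha$.

Parts (a) and (b) show that, up to factors depending only on $m$,

$$1-\Lambda_m(\alpha,s)\ \asymp\ (1-\alpha)+\max\{0,s_m-s\}. \tag{7}$$

The examples used for (b) and (c) are normal. The proposition therefore remains true if $\sigma(P)$ is replaced by the second singular value.

We first introduce some notation. Write $P=L+U$, where $L$ is strictly lower triangular and $U$ is upper triangular. A diagonal similarity preserves this splitting, so in studying eigenvalues we may assume that

$$Q=\alpha P,\qquad G=(I-\alpha L)^{-1}\alpha U.$$

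Induction on the components gives $Ge\le\alpha e$. Since $G\ge0$, it follows that $|\lambda_1|\le\alpha$.

Let $(X,Y)$ be a stationary transition, so that $\Pr(X=j,Y=k)=\xi_jp_{jk}$. We call it an *ascent* if $Y\ge X$, and we let $A$ be the indicator of this event. Then

$$\langle g,Uf\rangle=E[A\bar g_Xf_Y],\qquad \langle g,Lf\rangle=E[(1-A)\bar g_Xf_Y], \tag{8}$$

so $\|U\|\le1$ and $\|L\|\le1$. For real $\theta$ define

$$\Delta_\theta(f)=\big(E|\exp(i\theta A)f_Y-f_X|^2\big)^{1/2}.$$

This is a seminorm bounded by $2\|f\|$. Expanding the square gives

$$\Delta_\theta(f)^2=2\|f\|^2-2\operatorname{Re}\big\langle f,(L+\exp(i\theta)U)f\big\rangle. \tag{9}$$

A *phase vector* is a vector whose components all have modulus one. For phase vectors $u$ and $w$, with products taken componentwise, we have

$$\Delta_{\theta+\phi}(uw)\le\Delta_\theta(u)+\Delta_\phi(w),\qquad \Delta_{-\theta}(\bar u)=\Delta_\theta(u),\qquad\Delta_\theta(e)\le|\theta|. \tag{10}$$

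Let $N(\theta)$ be the minimum of $\Delta_\theta(u)$ over all phase vectors. The function $N$ is even and $2\pi$-periodic, and

$$N(\theta+\phi)\le N(\theta)+N(\phi),\qquad N(\theta)\le|\theta|. \tag{11}$$

We will show that $N$ is small at the argument of every eigenvalue of $G$ near the unit circle, and that these arguments are well separated. Among $m+1$ of them, two differ by at most $2\pi/(m+1)$. When $\sigma(P)<s_m$, a Fourier inequality prevents $N$ from being small at such a difference.

The quantity $N$ is a frustration constant of the kind used for connection Laplacians, and the rounding in the first lemma is familiar in that setting [BSS13]. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 1:** Let $\sigma(P)\le s<1$ and $\|f\|=1$. The following hold with $C$ depending only on $s$.

(a) There is a scalar $b$ with $|b|=1$ and $\|f-be\|\le C\Delta_0(f)$. If $f\ge0$, we can take $b=1$.

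(b) There is a phase vector $u$ such that $\|f-u\|\le C\Delta_\theta(f)$ and $\Delta_\theta(u)\le C\Delta_\theta(f)$ for all $\theta$.

**Proof:** (a) Write $\langle e,f\rangle=rb$, where $0\le r\le1$ and $|b|=1$. Equation (9), applied to $f-rbe$, gives $\Delta_0(f)^2\ge2(1-s)(1-r^2)$. Hence

$$\|f-be\|^2=2(1-r)\le\Delta_0(f)^2/(1-s).$$

(b) Choose $u$ so that $f_j=|f_j|u_j$. We have $\Delta_0(|f|)\le\Delta_\theta(f)$, so part (a) gives $\|f-u\|=\||f|-e\|\le C\Delta_\theta(f)$. Finally, $\Delta_\theta(u)\le\Delta_\theta(f)+2\|f-u\|$. **Q.E.D.**

The next lemma is the source of the constants (5). Relations between concentration on arcs and the size of exponential sums are classical (see, e.g., [Lev05]); here the circle is built from the ordering and the stationary distribution. For $0<a\le\pi/2$ let

$$\psi(a)=\frac1{1+a\tan(a/2)}.$$

This function has a negative derivative, and $s_m=\psi(\pi/(m+1))$. We also have $\psi(a)>\cos a$, since this inequality is equivalent to $a\cos a<\sin a$.

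**Lemma 2:** Write $\sigma=\sigma(P)$.

(a) $E[A]\ge(1-\sigma)/(2\pi)$.

(b) For every phase vector $u$ and every $a\in(0,\pi/2]$,

$$E|\exp(2iaA)u_Y-u_X|\ \ge\ \psi(a)-\max\{\sigma,\cos a\}.$$

**Proof:** (a) Divide $[0,1)$ into consecutive intervals of lengths $\xi_1,\ldots,\xi_n$. Given $(X,Y)$, draw $\hat X$ and $\hat Y$ independently and uniformly from the intervals of $X$ and $Y$. Each of $\hat X$ and $\hat Y$ is then uniform on $[0,1)$.

Let $\varphi$ be a measurable function on $[0,1)$ with modulus one and mean $b$, and let $f_j$ be its average over the $j$th interval. Then $\|f\|\le1$, $\langle e,f\rangle=b$, and

$$E\big[\overline{\varphi(\hat X)}\varphi(\hat Y)\big]=\langle f,Pf\rangle=|b|^2+\langle f-be,P(f-be)\rangle.$$

Consequently,

$$\Big|E\big[\overline{\varphi(\hat X)}\varphi(\hat Y)\big]-|b|^2\Big|\le\sigma(1-|b|^2). \tag{12}$$

Let $\hat A$ be the indicator of $\hat Y>\hat X$, and put $S=\hat X-\hat Y+\hat A\in[0,1)$. Taking $\varphi(t)=\exp(2\pi ikt)$ in Eq. (12), we obtain

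$$|E\cos(2\pi kS)|\le\sigma,\qquad k=1,2,\ldots \tag{13}$$

Since $\hat A\le A$ and $1-\cos(2\pi S)\le2\pi S$, it follows that $E[A]\ge E[\hat A]=E[S]\ge(1-\sigma)/(2\pi)$.

(b) Let $\beta$ be the expectation to be bounded, and let $\hat\sigma=\max\{\sigma,\cos a\}$. The indicators $A$ and $\hat A$ differ only if $X=Y$ and $\hat A=0$, and in that case $\exp(2ia\hat A)u_Y=u_X$. Thus

$$E|\exp(2ia\hat A)u_Y-u_X|\le\beta.$$

Define $\varphi(t)=u_j\exp(2iat)$ on the $j$th interval, and let $b$ be its mean. We have

$$\overline{\varphi(\hat X)}\varphi(\hat Y)=\bar u_X\exp(2ia\hat A)u_Y\,\exp(-2iaS),$$

so the expectation of the left side is within $\beta$ of $E\exp(-2iaS)$. Multiplying by $\exp(ia)$, taking real parts, and using Eq. (12), we find

$$E\cos\big(a(1-2S)\big)\le\beta+|b|^2\cos a+\sigma(1-|b|^2)\le\beta+\hat\sigma. \tag{14}$$

On $[0,1]$ we have the uniformly convergent Fourier expansion

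$$\cos\big(a(1-2t)\big)=\frac{\sin a}{a}-\sum_{k\ge1}d_k\cos(2\pi kt),\qquad d_k=\frac{2a\sin a}{\pi^2k^2-a^2}>0.$$

Setting $t=0$ shows that $d:=\sum_kd_k=(\sin a)/a-\cos a$. By Eq. (13), the left side of Eq. (14) is at least $(\sin a)/a-\hat\sigma d$. Since $(\sin a)/a=(1+d)\psi(a)$, we conclude that $\beta\ge(1+d)(\psi(a)-\hat\sigma)$. The assertion follows because $d>0$ and $\beta\ge0$. **Q.E.D.**

By itself, Lemma 2 would lead to a gap quadratic in $s_m-s$. Rounding to roots of unity gives the correct linear order.

**Lemma 3:** If $\sigma(P)\le s_m-\delta$ with $\delta>0$, then

$$N(\theta)\ge c\sqrt\delta\,|\theta|\qquad\text{for }|\theta|\le2\pi/(m+1),$$

where $c>0$ depends only on $m$.

**Proof:** Put $q=m+1$ and $a_0=\pi/q$. On $[a_0/2,a_0]$, both $\psi(a)-\cos a$ and $-d\psi/da$ are bounded below by positive constants. Lemma 2(b) therefore gives, for every phase vector $u$ and every $a$ in this interval,

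$$\Delta_{2a}(u)\ge E|\exp(2iaA)u_Y-u_X|\ge c(\delta+a_0-a). \tag{15}$$

Let $u$ attain $N_0=N(2a_0)$. By Eq. (10), $\Delta_0(u^q)=\Delta_{2\pi}(u^q)\le qN_0$. Apply Lemma 1(a) with $s=s_m$. After multiplying $u$ by a scalar of modulus one, we may assume that $\|u^q-e\|\le CN_0$.

Let $w_j$ be a $q$th root of unity nearest to $u_j$. The angle between them is at most $\pi/q$, so $|u_j-w_j|\le|u_j^q-1|$. Hence $\Delta_{2a_0}(w)\le CN_0$. The random variable $|\exp(2ia_0A)w_Y-w_X|$ is a distance between $q$th roots of unity, and so it is either zero or at least $2\sin a_0$. Applying Eq. (15) to $w$, we obtain

$$c\delta\le E|\exp(2ia_0A)w_Y-w_X|\le\frac{\Delta_{2a_0}(w)^2}{2\sin a_0}\le CN_0^2.$$

For $a\in[a_0/2,a_0]$, Eqs. (11) and (15) give $N_0\le N(2a)+2(a_0-a)\le CN(2a)$. Thus $N\ge c\sqrt\delta$ on $[a_0,2a_0]$. Finally, for $0<\theta\le2a_0$ let $k=\lfloor2a_0/\theta\rfloor$. Then $k\theta\in[a_0,2a_0]$, and

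$$N(\theta)\ge N(k\theta)/k\ge c\sqrt\delta\,\theta/(2a_0).$$

Since $N$ is even, this proves the lemma. **Q.E.D.**

To pass from $N$ to the eigenvalues of $G$, define

$$T(z)=I-\alpha L-\alpha zU=(I-\alpha L)(I-zG). \tag{16}$$

The zeros of $\det T$ are the reciprocals of the nonzero eigenvalues of $G$, with the same multiplicities. They all satisfy $|z|>1$. We say that $f$ is *$\epsilon$-null at $z$* if

$$1\le|z|\le1+\epsilon,\qquad\|f\|=1,\qquad|\langle f,T(z)f\rangle|\le\epsilon.$$

Adjoints are taken with respect to $\langle\cdot,\cdot\rangle$, and differences of arguments are measured modulo $2\pi$.

**Lemma 4:** Let $\sigma(P)\le s<1$. There are $C$, $\epsilon_0\in(0,1/4]$, and $\eta\in(0,1]$, depending only on $s$, such that the following hold for $0<\epsilon\le\epsilon_0$.

(a) If some vector is $\epsilon$-null at $z$, then $N(\arg z)\le C\sqrt\epsilon$ and $\alpha\ge1/2$.

(b) If $f$ is $\epsilon$-null at $z$, $g$ is $\epsilon$-null at $\tilde z$, and the arguments of $z$ and $\tilde z$ differ by at most $\eta$, then $|\langle g,Uf\rangle|\ge\eta$.

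(c) The zeros of $\det T$ in $|z|\le1+\epsilon_0$ are simple, and their arguments differ pairwise by more than $\eta$.

**Proof:** (a) Let $f$ be $\epsilon$-null at $z$, and let $\theta=\arg z$. By Eq. (9) and $\|U\|\le1$,

$$\epsilon\ge\operatorname{Re}\langle f,T(z)f\rangle\ge1-\alpha+\frac\alpha2\Delta_\theta(f)^2-\epsilon.$$

Thus $\alpha\ge1-2\epsilon\ge1/2$ and $\Delta_\theta(f)^2\le8\epsilon$. Lemma 1(b) provides a phase vector $u$ with

$$\|f-u\|\le C\sqrt\epsilon,\qquad\Delta_\theta(u)\le C\sqrt\epsilon. \tag{17}$$

(b) Let $u$ and $w$ be the phase vectors associated with $f$ and $g$ as in Eq. (17). By Eq. (10), $\Delta_0(\bar wu)\le C\sqrt\epsilon+\eta$. Lemma 1(a) then gives $\|\bar wu-be\|\le C(\sqrt\epsilon+\eta)$ for some $b$ of modulus one. Consequently, successive terms in the list

$$\langle g,Uf\rangle,\qquad E[A\bar w_Xu_Y],\qquad\exp(-i\theta)E[A\bar w_Xu_X],\qquad\exp(-i\theta)\,b\,E[A]$$

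differ by at most $C(\sqrt\epsilon+\eta)$. By Lemma 2(a),

$$|\langle g,Uf\rangle|\ge\frac{1-s}{2\pi}-C(\sqrt\epsilon+\eta).$$

The right side is at least $\eta$ once $\epsilon_0$ and $\eta$ are small enough in terms of $s$.

(c) Let $z$ and $\tilde z$ be zeros in the disk. Choose unit vectors $f$ and $g$ with $T(z)f=0$ and $T(\tilde z)^*g=0$. They are $\epsilon_0$-null at $z$ and $\tilde z$, respectively, and

$$0=\langle g,(T(\tilde z)-T(z))f\rangle=\alpha(z-\tilde z)\langle g,Uf\rangle.$$

If $z\ne\tilde z$, part (b) shows that the arguments differ by more than $\eta$.

Now take $\tilde z=z$. By part (b), the linear functional $f\mapsto\langle g,Uf\rangle$ vanishes at no nonzero vector in the kernel of $T(z)$, so this kernel is one-dimensional. The adjugate of $T(z)$ is then a nonzero multiple of the mapping $x\mapsto\langle g,x\rangle f$. The derivative of $\det T$ at $z$ equals $-\alpha\operatorname{tr}(\operatorname{adj}(T(z))U)$, which is a nonzero multiple of $\langle g,Uf\rangle$. Hence the zero is simple. **Q.E.D.**

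**Lemma 5:** Let $\sigma(P)\le s<1$, and suppose that for some $\kappa>0$,

$$N(\theta)\ge\kappa|\theta|\qquad\text{for }|\theta|\le2\pi/(m+1).$$

There is a $c>0$, depending only on $s$, such that $\epsilon:=c\kappa^2\le\epsilon_0$ and $\det T$ has at most $m$ zeros, counted with multiplicity, in $|z|\le1+\epsilon$. In particular, $|\lambda_{m+1}|\le1-\epsilon/2$.

**Proof:** Equation (11) gives $\kappa\le1$, so $\epsilon\le\epsilon_0$ whenever $c\le\epsilon_0$. Suppose that the disk contains $m+1$ zeros. By Lemma 4(c) they are distinct, and two of their arguments differ by some $\theta$ with $\eta<\theta\le2\pi/(m+1)$. Lemma 4(a) and Eq. (11) give

$$\kappa\eta\le N(\theta)\le2C\sqrt\epsilon=2C\sqrt c\,\kappa,$$

which is false for small $c$. Therefore $|\lambda_{m+1}|\le1/(1+\epsilon)\le1-\epsilon/2$. **Q.E.D.**

**Proof of Prop. 1:** For part (a), apply Lemma 3 with $\delta=s_m-s$. Then apply Lemma 5 with $\kappa=c\sqrt\delta$ and with $s_m$ as the bound on $\sigma(P)$. The upper bound in part (b) follows from $|\lambda_1|\le\alpha$. It remains to construct the examples.

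Put $q=m+1$ and $a=\pi/q$, and let $H\ge3$ be an integer. The states are the residues modulo $qH$, written as $j+Hl$ with $0\le j<H$ and $l$ taken modulo $q$. We order them in any way that makes $j$ nondecreasing.

Let $K$ be a random variable that is uniform on $\{1,\ldots,H-1\}$ with probability $1-s_m$, and is uniform on $\{1,H-1\}$ with probability $s_m$. Let $P_0$ be the chain that subtracts $K$ from the state. Let $W$ be the chain that jumps to a uniformly chosen state with a different value of $j$. For $0<b\le1$ put

$$P=bP_0+(1-b)W.$$

Apart from the ordering these matrices are circulant. Thus $P$ is normal and doubly stochastic, and it is irreducible because $K=1$ has positive probability.

We first estimate $\sigma(P)$. The nontrivial eigenvalues of $W$ are $0$ and $-1/(H-1)$. Those of $P_0$ have moduli

$$\left|(1-s_m)\frac{\sin((H-1)\phi)}{(H-1)\sin\phi}+s_m\cos((H-2)\phi)\right|,\qquad\phi=\frac{\nu a}H, \tag{18}$$

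where $\nu$ ranges over the integers with $1\le\nu\le qH/2$. Since $\sin\phi\ge2\phi/\pi$, the expression (18) is at most $s_m+q/\nu$, uniformly in $H$. For fixed $\nu$, its limit as $H\to\infty$ is

$$\left|(1-s_m)\frac{\sin\nu a}{\nu a}+s_m\cos\nu a\right|\le s_m\big(\tan(a/2)\sin d+\cos d\big).$$

Here $d$ is the distance from $\nu a$ to the nearest multiple of $\pi$, and we have used $1-s_m=s_ma\tan(a/2)$. Either $d=0$ or $a\le d\le\pi/2$. Since $\tan(d/2)\sin d+\cos d=1$, the limit is at most $s_m$ in both cases. Using the uniform bound for large $\nu$ and the limit for the remaining finitely many $\nu$, we obtain

$$\limsup_{H\to\infty}\sigma(P)\le bs_m. \tag{19}$$

We next exhibit eigenvalues of $G$. Let $r\in(0,1)$ solve $\alpha b\,E[r^{-K/H}]=1$. Since $E[K]=H/2$, Jensen's inequality gives $r\ge(\alpha b)^2$. For a $q$th root of unity $\zeta$, define

$$f_{j+Hl}=\zeta^{-l}r^{j/H},\qquad z=\frac1{r\zeta}.$$

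A step of $P_0$ from $(j,l)$ leads either to $(j-K,l)$, which is not an ascent, or to $(j-K+H,l-1)$, which is an ascent. In both cases $z^Af_Y=r^{-K/H}f_X$.

In a step of $W$, the new value of $l$ is uniform and independent of the new value of $j$, while $A$ depends only on the two values of $j$. The conditional expectation of $z^Af_Y$ in such a step is therefore zero when $\zeta\ne1$.

It follows that $T(z)f=0$ for each $\zeta\ne1$. This gives $m$ distinct eigenvalues $r\zeta$ of $G$, none of them a positive real number. The Perron root of $G$ is a further eigenvalue, and it is at least $r$. Hence

$$|\lambda_{m+1}|\ge r\ge(\alpha b)^2.$$

If $b=1$, the choice $\zeta=1$ also gives an eigenvector. This eigenvector is positive, so $|\lambda_1|=r$. Together with Eq. (19), this proves part (c), and also the lower bound in part (b) for $s>s_m$. For $0<s\le s_m$, take $b<s/s_m$ and $H$ large, and then let $b$ increase to $s/s_m$. For $s=0$ the lower bound is trivial. **Q.E.D.**

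By continuity, the bound of Prop. 1(a) also holds at $\alpha=1$. Thus if $(I-L)^{-1}U$ has $q\ge2$ eigenvalues on the unit circle, then $\sigma(P)\ge s_{q-1}$. Part (c) shows that this constant cannot be increased.

Lemma 4(c) also provides a remedy above the threshold. If $\sigma(P)\le s<1$, it shows that a disk about $1$, of radius depending only on $s$, contains at most one eigenvalue of $G$, counted with multiplicity. For $|\lambda|\le1$ we have

$$\Big|\frac{1+\lambda}2\Big|^2\le1-\frac{|1-\lambda|^2}4.$$

Hence the averaged iteration $x:=(x+F(x))/2$, corrected along its dominant eigenvector, has rate at most $1-c$, where $c>0$ depends only on $s$. Averaging is a classical device for removing periodicity [Sch71]; the lemma makes its effect uniform in $\alpha$, $n$, and the ordering.

## 3. OTHER MEASURES OF THE JACOBI RATE

The following proposition shows that the analog of the threshold $s_m$ is zero for $\mu(P)$, and is one for $\tau(P)$.

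**Proposition 2:**

(a) For every $m\ge1$ and $\epsilon\in(0,1)$, there is an irreducible doubly stochastic $P$ with $\mu(P)\le\epsilon$, such that $|\lambda_{m+1}|=|\lambda_1|\ge\alpha^3$ for all $\alpha\in(0,1)$.

(b) For every $\tau<1$ there is a $c>0$ such that $|\lambda_2|\le1-c$ for all $\alpha\in(0,1)$, all $n$, and all irreducible stochastic $P$ with $\tau(P)\le\tau$.

**Proof:** (a) We use higher block chains and the marker construction of symbolic dynamics (see [LiM95]). Let $q=m+1$, and take an alphabet $\{1,\ldots,H\}$ with $H$ large. Call a word *admissible* if equal symbols never occur within distance $q$ of each other.

For $k\ge q$, let $P^{(k)}$ be the following chain on the admissible words of length $k$: append one of the $H-q$ symbols that preserve admissibility, chosen uniformly, and then delete the first symbol. Every word has $H-q$ predecessors, so $P^{(k)}$ is doubly stochastic.

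Each row of $(P^{(q)})^q$ is uniform on $(H-q)^q$ of the $H^q$ words of length $q$. Its total variation distance from the uniform distribution on all these words is at most $q^2/H$. Therefore

$$\mu(P^{(q)})^q\le\tau\big((P^{(q)})^q\big)\le2q^2/H.$$

The matrix $(P^{(k)})^{k-q}$ maps every function to a function of the last $q$ symbols, and on such functions $P^{(k)}$ acts as $P^{(q)}$. The two chains thus have the same nonzero eigenvalues, with multiplicities. Fix $H$ so large that $\mu(P^{(k)})\le\epsilon$ for all $k\ge q$. Each $P^{(k)}$ is then irreducible, because it is doubly stochastic and $1$ is a simple eigenvalue.

Mark positions in a two-sided admissible sequence in $H$ rounds. In round $l$, mark every position that carries the symbol $l$ and has no previously marked position within distance $q$. Distinct marks are more than $q$ apart, and every position is within $q$ of a mark. Consecutive marks are therefore between $q+1$ and $2q+1$ apart.

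The *age* of a position is its distance from the last mark at or before it. The age lies in $\{0,\ldots,2q\}$, and it is determined by the symbols within distance $R=qH+2q$. Take $P=P^{(2R+1)}$, and give each state the age of its central position. Every admissible word extends to a two-sided admissible sequence. Hence in each transition the age either increases by one, or falls to zero from a value of at least $q$.

Order the states so that their ages appear in the order

$$0,\ 2q,\ 2q-1,\ \ldots,\ q+1,\ 1,\ 2,\ \ldots,\ q.$$

The ascents are then exactly the transitions from the ages $0,\ldots,q-1$. Let $\phi_j$ be the minimum of $q$ and the age of state $j$. Every transition satisfies $\phi_Y-\phi_X\equiv A\pmod q$. With $\zeta=\exp(2\pi i/q)$ and $Z=\operatorname{diag}(\zeta^{\phi_j})$, this gives

$$Z^{-1}T(z)Z=T(\zeta z).$$

The spectrum of $G$ is thus invariant under multiplication by $\zeta$, and so $|\lambda_q|=|\lambda_1|$.

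Between successive visits to age zero there are $q$ ascents in at most $2q+1$ steps. A path of length $t$ therefore has at least $t/3-2q$ ascents. For $z=\alpha^{-3}$, the row sums of $(\alpha L+\alpha zU)^t$ are consequently at least $\alpha^{6q}$ for all $t$, so the Perron root of $\alpha L+\alpha zU$ is at least one. At $z=1$ this root equals $\alpha$. By continuity $\det T$ has a zero in $(1,\alpha^{-3}]$, and hence $|\lambda_1|\ge\alpha^3$.

(b) We verify the hypotheses of Lemma 5 with $m=1$, beginning with a bound on $\sigma(P)$. Let $\|f\|=1$ and $\langle e,f\rangle=0$. Put $g=Pf$ and $\rho_j=\sum_lp_{jl}|f_l-g_j|^2$. The Cauchy-Schwarz inequality gives

$$|g_j-g_k|^2\le2\tau\sum_l(p_{jl}+p_{kl})\Big|f_l-\frac{g_j+g_k}2\Big|^2=2\tau\Big(\rho_j+\rho_k+\frac12|g_j-g_k|^2\Big).$$

Average with the weights $\xi_j\xi_k$, and use $\sum_j\xi_j\rho_j=1-\|g\|^2$. The result is $\|g\|^2\le\tau(2-\|g\|^2)$, so

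$$\sigma(P)^2\le\frac{2\tau}{1+\tau}<1. \tag{20}$$

Next let $0<|\theta|\le\pi$, and let $u$ attain $N(\theta)$. Put $\omega=\exp(i\theta)$, $d=|\omega-1|$, and $b=1-\tau$. Write $A_{jk}=1$ if $k\ge j$, and $A_{jk}=0$ otherwise. Call a pair $(j,k)$ *faulty* if $|\omega^{A_{jk}}u_k-u_j|\ge d/3$. The probability $\beta$ that $(X,Y)$ is faulty satisfies

$$\beta\le9N(\theta)^2/d^2.$$

Call a state *bad* if a transition from it is faulty with probability greater than $b/2$. The bad states have stationary probability at most $2\beta/b$. Let $B$ be the event that $(X,Y)$ is faulty or $Y$ is bad. Then $\Pr(B)\le3\beta/b$.

Let $J$ be the set of states $j$ for which there is a state $k\ge j$ such that $k$ is not bad and $(j,k)$ is not faulty. Fix $j\in J$, and take the smallest such $k$. Suppose that neither $(j,l)$ nor $(k,l)$ is faulty. If $A_{jl}=A_{kl}$, then $|u_j-u_k|<2d/3$. Combined with $|\omega u_k-u_j|<d/3$, this contradicts $|\omega u_k-u_k|=d$. Hence $j\le l<k$, and the minimality of $k$ shows that $l$ is bad.

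Thus for every $l$, either $(k,l)$ is faulty, or $(j,l)$ is faulty, or $l$ is bad. It follows that

$$b\le\sum_l\min\{p_{jl},p_{kl}\}\le\frac b2+\Pr(B\mid X=j),$$

and so $\Pr(X\in J)\le2\Pr(B)/b$. An ascent outside $B$ must start in $J$. Therefore

$$E[A]\le\Pr(B)+\Pr(X\in J)\le\frac{9\beta}{b^2}\le\frac{81N(\theta)^2}{b^2d^2}.$$

We have $d\ge2|\theta|/\pi$, while Lemma 2(a) and Eq. (20) bound $E[A]$ from below in terms of $\tau$. Hence $N(\theta)\ge\kappa|\theta|$, with $\kappa>0$ depending only on $\tau$. Lemma 5 completes the proof. **Q.E.D.**

The failures in Props. 1(c) and 2(a) require a nonreversible chain. Indeed, with $\omega=\exp(i\theta)$, every phase vector $u$ and every pair of states satisfy

$$|\omega^{A_{jk}}u_k-u_j|+|\omega^{A_{kj}}u_j-u_k|\ge|\omega-1|.$$

If $P$ is reversible, then $(X,Y)$ and $(Y,X)$ have the same distribution, so $N(\theta)\ge|\omega-1|/2$. Lemma 5 then shows that rank one suffices under any bound $\sigma(P)\le s<1$.

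## 4. ITERATION COUNTS FOR DISCOUNTED AND STOCHASTIC SHORTEST PATH PROBLEMS

The matrix $G$ need not be normal even when $P$ is, so an eigenvalue bound alone leaves room for a long transient. We now bound the residual at every iteration. We return to a general $Q$ as in Section 1. This includes proper policies of stochastic shortest path problems whose transition matrix on the nonterminal states is irreducible. Define the scaling factor

$$\Gamma=\frac{\max_j\big(v_j/\sqrt{\xi_j}\big)}{\min_j\big(v_j/\sqrt{\xi_j}\big)}.$$

For a discounted problem with a doubly stochastic transition matrix, $\Gamma=1$.

**Proposition 3:** Suppose that $\delta=s_m-\sigma(P)>0$. There is a real matrix $D$ with at most $m$ columns (possibly none), spanning the invariant subspace of $G$ for the eigenvalues outside some circle about the origin, such that the iteration (2) satisfies

$$\|F(y_t)-y_t\|_2\le\frac{C\,\Gamma}{\delta}\,(1-c\delta)^t\,\|F(x_0)-x_0\|_2$$

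for all $h$, $x_0$, and $t\ge0$. The positive constants $c$ and $C$ depend only on $m$.

**Proof:** We first take $Q=\alpha P$. By Lemmas 3 and 5, used with $s_m$ as the bound on $\sigma(P)$, there is an $\epsilon=c\delta\le\epsilon_0$ such that $\det T$ has at most $m$ zeros in $|z|\le1+\epsilon$. Put $\ell=\epsilon/(8m)$. We can choose $r\in[1+\epsilon/4,1+3\epsilon/4]$ at distance greater than $\ell$ from the modulus of every zero.

Let $\chi(z)$ be the least singular value of $T(z)$ in the norm $\|\cdot\|$. We claim that

$$\chi(z)\ge\eta\ell/4\qquad\text{for }|z|=r. \tag{21}$$

We use a penalization as in Ekeland's variational principle [Eke74]. Suppose that Eq. (21) fails at $z_0$. The disk $|z-z_0|\le\ell$ lies in the annulus $1\le|z|\le1+\epsilon$ and contains no zero of $\det T$. Let $z_1$ minimize $\chi(z)+\eta|z-z_0|/4$ over this disk. The minimum is less than $\eta\ell/4$, so $z_1$ is an interior point and $0<\chi(z_1)\le\epsilon$.

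Choose unit vectors $f$ and $g$ with $T(z_1)f=\chi(z_1)g$ and $T(z_1)^*g=\chi(z_1)f$. Both are $\epsilon$-null at $z_1$, so Lemma 4 gives $\alpha|\langle g,Uf\rangle|\ge\eta/2$. For a complex increment $w\to0$ with a suitable fixed argument,

$$\chi(z_1+w)\le\|\chi(z_1)g-\alpha wUf\|\le\chi(z_1)-\frac\eta2|w|+O(|w|^2).$$

The penalty increases by at most $\eta|w|/4$. This contradicts the choice of $z_1$ and proves Eq. (21).

By Eqs. (16) and (21), $\|(I-zG)^{-1}\|\le8/(\eta\ell)$ on $|z|=r$. Let $\Pi$ be the spectral projection of $G$ for the eigenvalues of modulus less than $1/r$. Cauchy's formula

$$G^t\Pi=\frac1{2\pi i}\oint_{|\lambda|=1/r}\lambda^{t-1}(I-\lambda^{-1}G)^{-1}\,d\lambda$$

gives $\|G^t\Pi\|\le8r^{-t}/(\eta\ell)$. Undoing the similarity (3) and passing to the Euclidean norm costs a factor of at most $\Gamma$. Thus for general $Q$,

$$\|G^t\Pi\|_2\le\frac{C\,\Gamma}\delta(1-c\delta)^t. \tag{22}$$

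The projection $\Pi$ is real, and its kernel has dimension at most $m$. Let the columns of $D$ be a basis of this kernel, and let $x^*$ be the fixed point of $F$. By induction, $x_t-x^*-G^t(x_0-x^*)$ lies in the range of $D$. The point $x^*+G^t\Pi(x_0-x^*)$ is therefore a candidate in the minimization that defines $y_t$. Its residual is $G^t\Pi\big(F(x_0)-x_0\big)$, so the result follows from Eq. (22). **Q.E.D.**

For fixed $m$, the residual is thus reduced by a factor $\varepsilon\in(0,1/2)$ within $O\big(\delta^{-1}\log(\Gamma/(\delta\varepsilon))\big)$ corrected sweeps, in every ordering of the states. The horizon and the number of states enter this count only through $\delta$ and $\Gamma$. The count does not include the work of finding $D$.

## REFERENCES

[BaP86] Barker, G. P., and Plemmons, R. J., "Convergent Iterations for Computing Stationary Distributions of Markov Chains," SIAM J. Algebraic Discrete Methods, Vol. 7, 1986, pp. 390-398.

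[Ber95] Bertsekas, D. P., "Generic Rank-One Corrections for Value Iteration in Markovian Decision Problems," Operations Research Letters, Vol. 17, 1995, pp. 111-119.

[BSS13] Bandeira, A. S., Singer, A., and Spielman, D. A., "A Cheeger Inequality for the Graph Connection Laplacian," SIAM J. Matrix Anal. Appl., Vol. 34, 2013, pp. 1611-1630.

[Day98] Dayar, T., "State Space Orderings for Gauss-Seidel in Markov Chains Revisited," SIAM J. Sci. Comput., Vol. 19, 1998, pp. 148-154.

[Eke74] Ekeland, I., "On the Variational Principle," J. Math. Anal. Appl., Vol. 47, 1974, pp. 324-353.

[GrV90] Greenberg, A. G., and Vanderbei, R. J., "Quicker Convergence for Iterative Numerical Solutions to Stochastic Problems: Probabilistic Interpretations, Ordering Heuristics, and Parallel Processing," Probability in the Engineering and Informational Sciences, Vol. 4, 1990, pp. 493-521.

[KJQ26] Kwon, Y., Jones, G., and Qin, Q., "Solidarity of Spectral Gaps for Component-Wise Markov Chains," arXiv:2604.23229, 2026.

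[Kol25] Kolarijani, A. S., et al., "Rank-One Modified Value Iteration," Proc. International Conference on Machine Learning, 2025.

[Lee26] Lee, D., "Switching-Geometry Analysis of Deflated Q-Value Iteration," arXiv:2605.10811, 2026.

[Lev05] Lev, V. F., "Distribution of Points on Arcs," Integers, Vol. 5(2), 2005, A11.

[LiM95] Lind, D., and Marcus, B., An Introduction to Symbolic Dynamics and Coding, Cambridge University Press, 1995.

[LRR25] Lee, J., Rakhsha, A., Ryu, E. K., and Farahmand, A.-m., "Deflated Dynamics Value Iteration," Transactions on Machine Learning Research, 2025; arXiv:2407.10454.

[MaS00] Marek, I., and Szyld, D. B., "Comparison Theorems for the Convergence Factor of Iterative Methods for Singular Matrices," Linear Algebra Appl., Vol. 316, 2000, pp. 67-87.

[McQ66] MacQueen, J., "A Modified Dynamic Programming Method for Markovian Decision Problems," J. Math. Anal. Appl., Vol. 14, 1966, pp. 38-43.

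[MiT88] Mitra, D., and Tsoucas, P., "Relaxations for the Numerical Solutions of Some Stochastic Problems," Stochastic Models, Vol. 4, 1988, pp. 387-419.

[Mor71] Morton, T., "On the Asymptotic Convergence Rate of Cost Differences for Markovian Decision Processes," Operations Res., Vol. 19, 1971, pp. 244-248.

[Sch71] Schweitzer, P. J., "Iterative Solution of the Functional Equations of Undiscounted Markov Renewal Programming," J. Math. Anal. Appl., Vol. 34, 1971, pp. 495-501.

[Sch84] Schneider, H., "Theorems on M-Splittings of a Singular M-Matrix Which Depend on Graph Structure," Linear Algebra Appl., Vol. 58, 1984, pp. 407-424.

[Sen81] Seneta, E., Non-negative Matrices and Markov Chains, 2nd ed., Springer, New York, 1981.

[StR48] Stein, P., and Rosenberg, R. L., "On the Solution of Linear Simultaneous Equations by Iteration," J. London Math. Soc., Vol. 23, 1948, pp. 111-118.
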